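\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amssymb,amsmath}
\usepackage{enumerate}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\diam}{diam}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{\bf Fixed-Time Forgetting in Discrete-Time Setpoint Tracking:\\ Feedback Linearizability and a $\log^*$ Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fixed-time input-to-state stability (FxT-ISS) removes the initial condition from a bound on the state. We ask when feedback can remove it from the plant state itself, so that all solutions driven by the same setpoint signal coincide after a fixed number of steps. We consider real analytic discrete-time plants near an equilibrium with controllable linearization, and time-invariant controllers whose state and input tracking errors are ISS with respect to the setpoint increments. The controllers may be discontinuous and may have arbitrary memory. For single-input plants, we prove that exact forgetting is possible if and only if the plant is static feedback linearizable. For all other single-input plants, and for almost all underactuated polynomial plants of high degree, the optimal time to forget up to an error $\eps$ is $\Theta(\log^*(1/\eps))$ among controllers with H\"older gain. The lower bound uses Ramsey's theorem. The upper bound is attained by a discontinuous FxT-ISS controller that stores the past setpoints and extracts a clock from them. An application to rings of identical agents is also given.
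\end{abstract}

\section{INTRODUCTION}
A deadbeat linear system $x^+=Ax+Bu$, with $A^M=0$, has two distinct properties. After $M$ steps its state is \emph{bounded} by the recent inputs, and it is also \emph{determined} by them. The first property is fixed-time input-to-state stability (FxT-ISS) \cite{mazenc,partI,partII}. The second, which we call \emph{fixed-time forgetting}, is a fixed-time form of incremental stability \cite{angeli}. It means that a restarted loop rejoins the trajectory it would have followed, and that two copies of a loop synchronize exactly without communicating. For controllable linear plants, pole placement provides both properties. This paper studies which nonlinear plants can be given both, and how closely the others can approach them.

Rubaiyat and Poveda \cite{partII} certify FxT-ISS by Lyapunov estimates from which the initial state disappears after a finite horizon. In their linear examples, the initial state disappears from the solution as well. Their framework admits a finite phase variable, and their feedback optimization scheme holds the input over a periodic schedule. The role of this phase is the starting point of the present work. Deadbeat tracking of exact model trajectories was studied in \cite{tuna}. Closed loops with finite memory are a basic tool in linear system level synthesis \cite{sls}, and the achievable nonlinear closed-loop maps were described by an operator equation in \cite{ho}. Feedback linearization \cite{grizzle,jakubczyk} and flatness \cite{kolar,diwold} express trajectories through finitely many samples of a free signal. The necessary conditions in that literature concern smooth parametrizations of all trajectories. They do not constrain a controller that is discontinuous, or that uses only a thin subset of the trajectories.

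We obtain two main results for local ISS setpoint tracking of analytic plants with controllable linearization. The first states that a single-input plant admits a time-invariant controller with fixed-time forgetting \emph{if and only if it is static feedback linearizable}. No regularity is required of the controller, so logic, switching and infinite memory do not enlarge this class of plants. The second determines the best performance outside this class. Every plant, with any number of inputs, admits an FxT-ISS controller with linear gain that forgets up to an error $\eps$ in $O(\log^*(1/\eps))$ steps. This controller is discontinuous and stores all past setpoints. For single-input plants that are not linearizable, and for almost all underactuated polynomial plants of high degree, every controller with H\"older gain needs at least $(1-o(1))\log^*(1/\eps)$ steps. For these plants, the smallest possible effect of the initial condition after $k$ steps is therefore the reciprocal of a tower of exponentials of height proportional to $k$. When the controllability index is two, the leading constants of the two bounds agree.

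The combinatorial ideas come from distributed computing. The color reduction in our controller is due to Cole and Vishkin \cite{cv}, the matching $\log^*$ barrier for coloring is due to Linial \cite{linial}, and our use of Ramsey's theorem follows Naor and Stockmeyer \cite{ns}. Tower laws for shift-invariant colorings appear in \cite{hsw}. What we add is a proof that failure of feedback linearizability forces a controller to solve a symmetry-breaking problem of this type in time. We are not aware of an earlier result of this kind.

Section \ref{sec:prelim} collects notation and classical tools. Sections \ref{sec:exact} and \ref{sec:rate} state the results, Section \ref{sec:proofs} proves them, and Section \ref{sec:concl} concludes.

\section{PRELIMINARIES}
\label{sec:prelim}
\subsection{Notation}
The Euclidean norm is $|\cdot|$, and logarithms are in base two. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\R_{\ge0}$. A gain $\gamma\in\mathcal K_\infty$ is \emph{H\"older} if $\gamma(t)\le Ct^a$ on $[0,1]$ for some $C,a>0$. For a signal $r$ we write $\Delta r(j):=r(j+1)-r(j)$. For a tuple $a$ of real numbers, $\diam a:=\max_ia_i-\min_ia_i$. Let $\tow(0):=1$, $\tow(j+1):=2^{\tow(j)}$, and
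\[
\log^*t:=\min\{j\ge0:\tow(j)\ge t\}.
\]
The $t$-fold iterated logarithm is $\log^{(t)}$.

\subsection{Classical Tools}
Let $R_k=R_k(h,p)$ be the least $N$ such that every coloring of the $k$-subsets of $\{1,\dots,N\}$ with $p$ colors is constant on the $k$-subsets of some set of size $h$. Such a set is called \emph{homogeneous}. We use Ramsey's theorem with a weak form of the Erd\H{o}s--Rado bound \cite{er}:
\begin{equation}\label{eq:ramsey}
R_1\le ph,\qquad R_{k+1}\le(2p)^{(R_k+1)^{k+1}}.
\end{equation}

Bounded subanalytic sets are preserved by projections, finite unions, intersections and differences. We also need the following facts \cite[Thms. 3.14 and 6.4]{bm}.
\begin{enumerate}
\item[(S1)] The fibers of a bounded subanalytic set under a coordinate projection have a uniformly bounded number of connected components.
\item[(S2)] (\L ojasiewicz) Let $g_1,g_2\ge0$ be continuous subanalytic functions on a compact subanalytic set. If $g_1=0$ implies $g_2=0$, then $g_1\ge c\,g_2^\mu$ for some $c>0$ and $\mu\ge1$.
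\end{enumerate}

\section{CONDITIONS FOR FIXED-TIME FORGETTING}
\label{sec:exact}
We consider plants of the form
\begin{equation}\label{eq:plant}
x^+=f(x,u),\qquad x\in\R^n,\quad u\in\R^m.
\end{equation}

\begin{assumption}\label{ass}
The map $f$ is real analytic near the origin, $f(0,0)=0$, and the pair $A:=\partial_xf(0,0)$, $B:=\partial_uf(0,0)$ is controllable. \QEDB
\end{assumption}

The \emph{controllability index} $\nu$ is the least integer for which $[B,AB,\dots,A^{\nu-1}B]$ has rank $n$. Fix a $C^1$ curve of equilibria $(x_e(r),u_e(r))$ passing through the origin at $r=0$, parametrized so that $\pi x_e(r)=r$ for a linear functional $\pi$ of norm one. Such a curve exists because $[A-\mathrm{Id},B]$ has rank $n$ and $B\ne0$. The setpoint $r(k)$ takes arbitrary values in an interval $I=[-\rho,\rho]$, where $\rho>0$ may be chosen as small as desired.

A \emph{tracker} consists of a time-invariant controller
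\begin{equation}\label{eq:controller}
z^+=g_c(z,x,r),\qquad u=h_c(z,x,r),
\end{equation}
and a nonempty set $\Omega$ of closed-loop states $\xi=(x,z)$ that is forward invariant for all setpoints in $I$. The state $z$ ranges over an arbitrary set, and $g_c,h_c$ are arbitrary maps. The tracking error is
\[
e(k):=|x(k)-x_e(r(k))|+|u(k)-u_e(r(k))|.
\]

\begin{definition}\label{def:iss}
A tracker is \emph{ISS} with gain $\gamma\in\mathcal K_\infty$ if, for each $\xi(0)\in\Omega$ and $r(0)\in I$, there is a sequence $b_k\to0$ such that
\begin{equation}\label{eq:iss}
e(k)\le\max\Big\{b_k,\ \gamma\Big(\max_{0\le j<k}|\Delta r(j)|\Big)\Big\}
\end{equation}
for all $k\ge1$ and every continuation of $r$. It is \emph{FxT-ISS} if there is $M_0$, independent of $\xi(0)$ and $r(0)$, such that $b_k=0$ for all $k\ge M_0$. \QEDB
\end{definition}

\begin{definition}
Let $\omega(k)$ be the supremum of $|x(k)-x'(k)|$ over all pairs of solutions that start in $\Omega$ and are driven by the same setpoint signal. The \emph{forgetting time} is
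\[
T(\eps):=\inf\{k\ge1:\omega(k)\le\eps\}.
\]
The tracker has \emph{fixed-time forgetting} if $\omega(M)=0$ for some $M\ge1$. \QEDB
\end{definition}

Since $\Omega$ is forward invariant, $\omega$ is nonincreasing.

\subsection{A Characterization for Single-Input Plants}
A single-input plant is \emph{(static feedback) linearizable} if there are local analytic coordinates $y=\varphi(x)$ and $v=\vartheta(x,u)$ at the origin, with $\partial_u\vartheta(0,0)\neq0$, in which it reads
\begin{equation}\label{eq:brunovsky}
y_1^+=y_2,\ \ \dots,\ \ y_{n-1}^+=y_n,\ \ y_n^+=v.
\end{equation}
This property can be checked by the tests in \cite{grizzle,jakubczyk,kolar}. We now state the first main result. The proofs of all results are deferred to Section \ref{sec:proofs}.

\begin{theorem}\label{thm:exact}
Let Assumption \ref{ass} hold with $m=1$. The following statements are equivalent.
\begin{enumerate}[(a)]
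\item The plant is linearizable.
\item There is a static $C^1$ FxT-ISS tracker with linear gain and $\omega(n)=0$.
\item There is an ISS tracker with fixed-time forgetting. \QEDB
\end{enumerate}
\end{theorem}

The substance of the theorem is that (c) implies (a). In (c), the horizon, the gain and the controller are unrestricted, and $\Omega$ may be as small as the set of states reachable from one initial state.

\subsection{Connections with Finite-Horizon FxT-ISS}
\begin{remark}\label{rem:clock}
Under Assumption \ref{ass}, there is always a local feedback that reaches a constant setpoint in $\nu$ steps (Lemma \ref{lem:deadbeat}). Sampling $r$ every $\nu$ steps and holding the sample then gives an FxT-ISS tracker with a finite phase variable, of the type allowed in \cite[Rem. 1]{partII}. Two solutions with the \emph{same} initial phase coincide after $2\nu$ steps. Thus all of the initial condition except the phase can be eliminated. By Theorem \ref{thm:exact}, for a single-input plant that is not linearizable, no redesign eliminates the remainder. \QEDB
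\end{remark}

For polynomial closed loops, a global finite-horizon bound already implies forgetting. This gives a necessary condition for FxT-ISS itself.

\begin{corollary}\label{cor:poly}
Let Assumption \ref{ass} hold with $m=1$ and $f$ polynomial. Suppose there is an FxT-ISS tracker with $\Omega=\R^n\times\R^l$ whose maps $g_c,h_c$ are polynomial in $(z,x)$ for each $r$. Then the plant is linearizable. \QEDB
\end{corollary}

\subsection{Examples and Multi-Input Plants}
\begin{example}[Lane changes]\label{ex:lane}
A vehicle moving at unit speed has lateral position $p$ and heading $\psi$, with $\dot p=\sin\psi$ and $\dot\psi=u$. Exact sampling with period $h$ and a zero-order hold gives
\begin{gather*}
\psi^+=\psi+hu,\qquad p^+=p+hS(\psi,\psi^+),\\
S(a,b):=\int_0^1\sin\big((1-\tau)a+\tau b\big)\,d\tau.
\end{gather*}
Assumption \ref{ass} holds with $\nu=2$, $x_e(r)=(r,0)$ and $u_e=0$. For \eqref{eq:brunovsky} with $n=2$, two states that share one successor share all their successors. Here this would force $S(a,b)+S(a',b')=S(a,b')+S(a',b)$ near the origin, and hence $\partial_a\partial_bS\equiv0$. However, $\partial_a\partial_bS(a,a)=-\frac16\sin a$. Therefore no ISS tracker for this plant has fixed-time forgetting. The Euler model, in which $p^+=p+h\sin\psi$, is linearizable with $y_1=p$ and can be made to forget in two steps. \QEDB
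\end{example}

For several inputs we use a different obstruction. A \emph{$D$-biclique} consists of distinct states $x^1,\dots,x^D$, distinct states $y^1,\dots,y^D$, and inputs $u^{ij}$ with $f(x^i,u^{ij})=y^j$ for all $i,j$.

\begin{definition}
The plant is \emph{biclique-free} if, for some $D\ge2$, it has no $D$-biclique in some neighborhood of the origin. It is \emph{obstructed} if it is biclique-free, or if $m=1$ and it is not linearizable. \QEDB
\end{definition}

\begin{proposition}\label{prop:generic}
Let $m<n$ and $d\ge(2n+1)^2$. Lebesgue-almost every polynomial map $f:\R^{n+m}\to\R^n$ of degree at most $d$ has no $(2n+1)$-biclique. Such a plant is obstructed at each equilibrium with controllable linearization. \QEDB
\end{proposition}

\section{THE OPTIMAL FORGETTING TIME}
\label{sec:rate}
\subsection{Main Result}
The second main result gives the best possible rate for obstructed plants.

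\begin{theorem}\label{thm:rate}
Let Assumption \ref{ass} hold, and let $L:=\log^*(1/\eps)$, where $\eps\to0$.
\begin{enumerate}[(a)]
\item There is an FxT-ISS tracker with linear gain such that
\begin{equation}\label{eq:upper}
T(\eps)\le(\nu-1)L+O(\sqrt L).
\end{equation}
Its state $z$ is the sequence of past setpoints. For each $t\ge1$, there is also an FxT-ISS tracker with linear gain that stores finitely many setpoints and has $T(\eps)=O(\log^{(t)}(1/\eps))$. These trackers are in general discontinuous in the setpoints.
\item If the plant is obstructed, then no ISS tracker has fixed-time forgetting, and every ISS tracker with H\"older gain satisfies
\begin{equation}\label{eq:lower}
T(\eps)\ge L-\log^*L-O(1).
\end{equation}
The $O(1)$ term depends only on the plant, its equilibrium curve, $I$ and $\gamma$. \QEDB
\end{enumerate}
\end{theorem}

Consequently, for single-input plants satisfying Assumption \ref{ass} and for H\"older gains, the optimal forgetting time is either at most $n$ or $\Theta(\log^*(1/\eps))$. For an obstructed plant with $\nu=2$, such as Example \ref{ex:lane}, it equals $(1+o(1))\log^*(1/\eps)$.

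\begin{remark}\label{rem:full}
Definition \ref{def:iss} asks little of the transient, which strengthens the negative results. The trackers in Theorem \ref{thm:rate}(a) satisfy the full estimate
\begin{equation}\label{eq:full}
e(k)\le Ce_0\mathbf 1_{k<\nu}+C\max_{k-5\nu\le j<k}|\Delta r(j)|
\end{equation}
for all $k\ge0$. Here $e_0:=|x(0)-x_e(r(0))|$, and the setpoints at negative times are the arbitrary initial contents of $z$. \QEDB
\end{remark}

\subsection{Application: Rings of Identical Agents}
The same obstruction appears when time is replaced by position in a network. Let each agent $i\in\mathbb Z/N\mathbb Z$ have a state $p_i=(x_i,u_i)\in\R^{n+1}$, and consider the formation
\[
\mathcal A_N:=\{p:\ x_{i+1}=f(x_i,u_i)\ \text{for all }i\}.
\]
A \emph{protocol} is an update $p_i^+=G(p_{i-1},p_i,p_{i+1})$, where $G$ is continuous near the origin and independent of $i$ and $N$. As in consensus, uniform formations must be left unchanged: $G(p,p,p)=p$ for $p=(x_e(r),u_e(r))$ and small $r$. The min-consensus horizon in \cite{partII} grows with the diameter of the network. The next result decides when such growth can be avoided for $\mathcal A_N$.

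\begin{theorem}\label{thm:ring}
Let Assumption \ref{ass} hold with $m=1$. The plant is linearizable if and only if there exist a protocol, a neighborhood $\mathcal N$ of the origin and $M\ge1$ such that, for every $N\ge3$, each solution starting in $\mathcal N^N$ lies in $\mathcal A_N$ at time $M$. In that case one can take $M=n$. \QEDB
\end{theorem}

In particular, if the plant is not linearizable, no protocol renders the sets $\mathcal A_N$ FxT-ISS with a horizon independent of $N$.

\section{PROOFS}
\label{sec:proofs}
The letters $C,c$ denote positive constants that may change from line to line. They never depend on $M$ or $\eps$.

Choose $K$ with $A+BK$ invertible and replace $u$ by $Kx+u$. This changes tracking errors by at most a constant factor. It does not affect $\omega$, $\nu$, linearizability or biclique-freeness. We may therefore assume that $A$ is invertible. Let $F_j(x,v)$ be the state reached from $x$ under the input sequence $v$ of length $j$, and let $F_j^{-1}(\cdot,v)$ be the local inverse of $F_j(\cdot,v)$. Put $q:=\nu-1$.

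\subsection{Two Lemmas}
Let $m=1$ and $n\ge2$, so that $q=n-1$, and put $\zeta:=A^{n-1}B$. By controllability, the equation $y=F_q(x,v)+t\zeta$ has a unique small solution $(v,t)$, analytic in $(x,y)$. Define $H(x,y):=t$. Thus $H(x,y)=0$ exactly when small inputs steer $x$ to $y$ in $q$ steps. In that case we write $x\to y$. Let
\[
\Phi(x,v,v',v''):=H\big(F_q^{-1}(F_q(x,v),v'),\,F_q(x,v'')\big).
\]
The first lemma is a version of the classical construction of a linearizing output.

\begin{lemma}\label{lem:lin}
If $\Phi\equiv0$ near the origin, then the plant is linearizable.
\end{lemma}

\emph{Proof.} The hypothesis says that, near the origin,
\begin{equation}\label{eq:rect}
x\to y,\quad x'\to y,\quad x\to y'\quad\Longrightarrow\quad x'\to y'.
\end{equation}
Since $H(0,t\zeta)=t$, there is a unique small $\alpha(x)$ with $x\to\alpha(x)\zeta$, and $\alpha$ is analytic. Set $\beta(y):=\alpha(F_q^{-1}(y,0))$, so that $\beta(t\zeta)=t$. Apply \eqref{eq:rect} with $y=F_q(x,v)$, $x'=F_q^{-1}(y,0)$ and $y'=\alpha(x)\zeta$. This gives $\alpha(x')=\alpha(x)$, that is,
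\begin{equation}\label{eq:beta}
\beta(F_q(x,v))=\alpha(x).
\end{equation}
Differentiating in $v$ yields $d\beta(0)A^jB=0$ for $j\le n-2$, while $d\beta(0)A^{n-1}B=1$.

For $j\le q$, every small $x$ has the form $F_{q-j}(\bar x,0)$. By \eqref{eq:beta}, the function $y_{j+1}(x):=\beta(F_j(x,v))$ is therefore independent of $v$. It follows that $y_j(f(x,u))=y_{j+1}(x)$ for $1\le j<n$. The matrix $[d\beta(0)A^{i+j}B]_{i,j=0}^{n-1}$ is antitriangular with unit antidiagonal, so $y_1,\dots,y_n$ are local coordinates. Finally, $\vartheta:=y_n\circ f$ satisfies $\partial_u\vartheta(0,0)=1$. \QEDA

\vspace{0.1cm}
A \emph{$D$-tree} in a cube $[-\delta,\delta]^d$ is a rooted tree of depth $d$ in which every internal node has $D$ children, and every node other than the root has a label in $[-\delta,\delta]$. Each leaf defines a point of the cube, given by the labels along its path. The \emph{separation} of the tree is the least distance between the labels of two siblings.

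\begin{lemma}\label{lem:tree}
Let $\mathcal P$ be a compact ball, and let $\Psi$ be analytic near $\mathcal P\times[-\delta,\delta]^d$. Suppose that $\Psi(x,\cdot)\not\equiv0$ on the cube for every $x\in\mathcal P$. Then there are $D\ge2$, $c>0$ and $\mu\ge1$ such that, for every $x\in\mathcal P$, every $D$-tree with separation $s$ has a leaf $t$ with $|\Psi(x,t)|\ge cs^\mu$.
\end{lemma}

\emph{Proof.} Let $Z_j$ be the set of $(x,t_1,\dots,t_j)$ for which $\Psi$ vanishes identically in the remaining variables. It is bounded and subanalytic. Its fiber over $(x,t_1,\dots,t_{j-1})$ is the common zero set of a family of analytic functions of $t_j$, so it is finite or equal to $[-\delta,\delta]$. By (S1), there is $D\ge2$ such that all finite fibers, for all $j$, have fewer than $D$ points.

Suppose that $\Psi(x,\cdot)$ vanishes at all leaves of a $D$-tree with positive separation. If the children of a node all define points of $Z_j$, then the node defines a point of $Z_{j-1}$. Induction from the leaves gives $x\in Z_0$, which is excluded. Hence the separation vanishes whenever the maximum of $|\Psi|$ over the leaves does. Now apply (S2) on the compact set of all $x$ and all labelings. \QEDA

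\subsection{The Main Obstruction}
A \emph{window law} with parameters $(M,\eps,\gamma)$ is a pair of arbitrary maps $X:I^M\to\R^n$ and $U:I^{M+1}\to\R^m$ with the following property. For all $a\in I^{M+1}$, writing $a^-:=(a_1,\dots,a_M)$ and $a^+:=(a_2,\dots,a_{M+1})$,
\begin{gather}
|f(X(a^-),U(a))-X(a^+)|\le\eps,\label{eq:W1}\\
\begin{aligned}
|X(a^-)-x_e(a_{M+1})|&+|U(a)-u_e(a_{M+1})|\\
&\le\eps+\gamma(\diam a).
\end{aligned}\label{eq:W2}
\end{gather}
All the negative results follow from the next statement.

\begin{proposition}\label{prop:core}
Let the plant satisfy Assumption \ref{ass} and be obstructed. Fix $I$ and $\gamma\in\mathcal K_\infty$. For every $M\ge1$ there is $\eps_M>0$ such that no window law has parameters $(M,\eps_M,\gamma)$. If $\gamma$ is H\"older, one can arrange that
\begin{equation}\label{eq:epsM}
\log^*(1/\eps_M)\le M+\log^*M+O(1).
\end{equation}
\end{proposition}

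\emph{Proof. Step 1: Constants.} Suppose first that the plant is biclique-free, with parameter $D$. By (S2) there is $\mu\ge1$ such that, on a small closed ball,
\begin{equation}\label{eq:biclique}
\max_{i,j\le D}|f(x^i,u^{ij})-y^j|\ge cs^\mu,
\end{equation}
where $s$ is the least distance between two of the $x^i$ or between two of the $y^j$.

Otherwise $m=1$ and the plant is not linearizable. Then $n\ge2$, since for $n=1$ one can take $v=f(x,u)$. By Lemma \ref{lem:lin} and analyticity, $\Phi$ does not vanish identically on any open set near the origin. Since $v^\circ\mapsto F_n(x,v^\circ)$ is a local diffeomorphism, Lemma \ref{lem:tree} applies, on a small ball and cube, to
\[
\Psi(x;v^\circ,v,v'',v'):=\Phi(F_n(x,v^\circ),v,v',v'').
\]
Here the $n+3q$ scalar variables are ordered as follows: $v^\circ$, $v$ and $v''$, each in increasing time, and then $v'$ in decreasing time. Take $D$ and $\mu$ from that lemma.

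In both cases, put $h:=D(M+2n)$, $p:=(M+2)^M$ and $N:=R_{M+1}(h,p)$. Fix a small $\ell_0\in(0,1)$, independent of $M$, with $J_0:=[0,\ell_0]\subset I$. For $1\le j\le N$ define
\[
\theta_j:=\frac{\ell_{j-1}}{3(N^M+1)},\qquad
\ell_j:=\min\{\theta_j,\gamma^{-1}(\theta_j/4)\}.
\]
Finally, set
\[
\eta_0:=\frac{\theta_N}{2M},\qquad \eta_{i+1}:=\eta_i^{\mu+1},\qquad \eps_M:=\eta_M.
\]
Note that $\eps_M\le\theta_N/4$.

Suppose that $(X,U)$ is a window law with parameters $(M,\eps_M,\gamma)$. By \eqref{eq:W2}, its values on words in $J_0$ have norm at most $C\ell_0+\gamma(\ell_0)$. For small $\ell_0$, they lie in the neighborhoods chosen above.

\emph{Step 2: Setpoints on which $X$ must move.} We choose points $a_j\in J_{j-1}$ and intervals $J_j\subset J_{j-1}$ of length $\ell_j$, for $j=1,\dots,N$. For an increasing tuple of indices $\mathbf i=(i_1,\dots,i_M)$, write $X[\mathbf i]:=X(a_{i_1},\dots,a_{i_M})$, and similarly for $U$.

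Pick any $a_j\in J_{j-1}$. There are at most $N^M$ numbers $\pi X[\mathbf i]$ with $i_M\le j$. Divide $J_{j-1}$ into $N^M+1$ equal parts. The interior of some part contains none of these numbers, and we place $J_j$ in its middle third. Then $J_j$ has distance at least $\theta_j$ from all of them.

If all entries of $\mathbf i'$ exceed $j$, the corresponding setpoints lie in $J_j$. By \eqref{eq:W2} with the last setpoint repeated, $\pi X[\mathbf i']$ is within $\eps_M+\gamma(\ell_j)\le\theta_j/2$ of $J_j$. Consequently,
\begin{equation}\label{eq:moves}
|X[\mathbf i]-X[\mathbf i']|\ge\theta_N/2\qquad\text{whenever }i_M<i'_1.
\end{equation}

\emph{Step 3: A gap between scales.} The numbers $\eta_0,\dots,\eta_M$ divide $\R_{\ge0}$ into $M+2$ classes: the top class $[\eta_0,\infty)$, the $M$ middle classes $[\eta_{i+1},\eta_i)$, and $[0,\eta_M)$. Consider an increasing $(M+1)$-tuple of indices and $1\le j\le M$. Deleting its $j$th entry or its $(j+1)$st entry gives two $M$-tuples that differ only in coordinate $j$. Record the class of the distance between their $X$-values. The list of these $M$ classes is the color of the $(M+1)$-tuple.

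There are $p$ colors, so there is a homogeneous set $\mathcal H$ of size $h\ge2M$. For increasing tuples in $\mathcal H$, the change of $X$ caused by changing coordinate $j$ alone thus lies in a class that depends only on $j$.

We can pass from the first $M$ elements of $\mathcal H$ to the next $M$ through increasing tuples, by changing one coordinate at a time, starting with the last. By \eqref{eq:moves}, some coordinate is in the top class. Therefore some middle class $[\eta^{\mu+1},\eta)$ contains no coordinate. Call a coordinate \emph{active} if changing it moves $X$ by at least $\eta$. Changing any other coordinate moves $X$ by less than $\eta^{\mu+1}$. Note that $\eps_M\le\eta^{\mu+1}$ and $\eta\le\ell_0$. Let $j_-$ and $j_+$ be the first and last active coordinates, and put $w:=j_+-j_-$.

\emph{Step 4: A family of approximate trajectories.} Split $\mathcal H$ into $M+2n$ consecutive blocks of size $D$, numbered from $1-j_-$ to $M+2n-j_-$. A \emph{selection} $\iota$ picks one element $\iota_j$ from each block $j$. Fix a reference selection. For $0\le k\le2n-1$, \emph{window $k$} consists of the $M$ blocks starting with block $k+1-j_-$. Its first and last active coordinates are the blocks $k$ and $k+w$.

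Define $x_k(\iota)$ by evaluating $X$ on window $k$, after resetting all entries outside the blocks $k,\dots,k+w$ to their reference values. Define $u_k(\iota)$ by evaluating $U$ on window $k$ and the following block, after resetting all entries outside $k,\dots,k+w+1$. These have the following properties.
\begin{enumerate}
\item[(P1)] $x_k$ depends only on $\iota_k,\dots,\iota_{k+w}$, and $u_k$ only on $\iota_k,\dots,\iota_{k+w+1}$.
\item[(P2)] Changing $\iota_k$ alone, or $\iota_{k+w}$ alone, moves $x_k$ by at least $\eta$.
\item[(P3)] $|f(x_k,u_k)-x_{k+1}|\le C\eta^{\mu+1}$ for $k\le2n-2$.
\item[(P4)] Changing $\iota_k$ alone, or $\iota_{k+w+1}$ alone, moves $u_k$ by at least $c\eta$, for $k\le2n-2$.
\end{enumerate}
Properties (P1) and (P2) hold by construction. For (P3), apply \eqref{eq:W1} to the word that defines $u_k$. Its two subwords of length $M$ differ from those defining $x_k$ and $x_{k+1}$ in at most one coordinate each, and that coordinate is not active.

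For (P4), a change of $\iota_{k+w+1}$ fixes $x_k$ and moves $x_{k+1}$ by at least $\eta$. A change of $\iota_k$ fixes $x_{k+1}$ and moves $x_k$ by at least $\eta$. Since $F_1$ and $F_1^{-1}$ are Lipschitz, (P3) shows that in either case $u_k$ moves by at least $c(\eta-C\eta^{\mu+1})$. This gives (P4) for small $\ell_0$.

\emph{Step 5: The contradiction.} In the biclique-free case, let $\iota_0$ and $\iota_{w+1}$ range over their blocks. By (P1)--(P3), this produces $D$ states $x_0$ and $D$ states $x_1$, with $s\ge\eta$, for which the left side of \eqref{eq:biclique} is at most $C\eta^{\mu+1}$. Hence $c\eta^\mu\le C\eta^{\mu+1}$, which is false for small $\ell_0$.

In the single-input case, fix $\iota_0,\dots,\iota_w$, and hence $x_0$. Build a $D$-tree by making the following choices in order, one at each level.
\begin{enumerate}[(i)]
\item For $k=0,\dots,n+q-1$, choose $\iota_{k+w+1}$ and use the label $u_k(\iota)$. These labels form $(v^\circ,v)$.
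\item Let $\iota''$ be a copy of $\iota$. For $k=n,\dots,n+q-1$, choose $\iota''_{k+w+1}$ anew and use the label $u_k(\iota'')$. These labels form $v''$.
\item Let $\iota'$ be a copy of $\iota$. For $k=n+q-1,\dots,n$, choose $\iota'_k$ anew and use the label $u_k(\iota')$. These labels form $v'$.
\end{enumerate}
By (P1), each label depends only on the choices made up to its level. By (P4), the separation is at least $c\eta$.

Fix a leaf. By (P1), we have $x_n(\iota'')=x_n(\iota)$ and $x_{n+q}(\iota')=x_{n+q}(\iota)$. Put $x:=F_n(x_0,v^\circ)$, and write $\approx$ for equality up to $C\eta^{\mu+1}$. Repeated use of (P3) gives $x\approx x_n(\iota)$ and
\[
F_q^{-1}(F_q(x,v),v')\approx x_n(\iota'),\quad F_q(x,v'')\approx x_{n+q}(\iota'').
\]
Now let $\iota^*$ agree with $\iota'$ on the blocks $j\le n+w$ and with $\iota''$ on the blocks $j>n+w$. Then $x_n(\iota^*)=x_n(\iota')$. Also $x_{n+q}(\iota^*)=x_{n+q}(\iota'')$, because $\iota'_j=\iota_j=\iota''_j$ whenever $n+q\le j\le n+w$. By (P3), the inputs of $\iota^*$ steer the first of these states to within $C\eta^{\mu+1}$ of the second. Hence $H(x_n(\iota'),x_{n+q}(\iota''))\approx0$.

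It follows that $|\Psi(x_0;\cdot)|\le C\eta^{\mu+1}$ at every leaf. Lemma \ref{lem:tree} again gives $c\eta^\mu\le C\eta^{\mu+1}$, a contradiction. The constants in Steps 4 and 5 do not depend on $M$, so one value of $\ell_0$ works for all $M$.

\emph{Step 6: The size of $\eps_M$.} Put $Y_k:=(R_k+1)^{3M}$. For large $M$ we have $3M\log(4p)\le2^{2M-1}$. For $k\le M$, \eqref{eq:ramsey} then gives
\[
\log Y_{k+1}\le3M\log(4p)\,(R_k+1)^{M+1}\le Y_k.
\]
Thus $\log^*N\le M+\log^*Y_1\le M+\log^*M+O(1)$. If $\gamma$ is H\"older, then
\[
\log(1/\ell_j)\le C\big(\log(1/\ell_{j-1})+M\log N\big).
\]
Since $M\le N$, iteration yields $\log(1/\eps_M)\le C^N$. Therefore $\log^*(1/\eps_M)\le\log^*N+O(1)$, which proves \eqref{eq:epsM}. \QEDA

\subsection{Proof of Theorem \ref{thm:rate}(b)}
Consider an ISS tracker with gain $\gamma$, and suppose that $\omega(M)\le\eps_M$. Fix $\xi_*\in\Omega$. For each $a_1\in I$, apply the constant setpoint $a_1$ from $\xi_*$ until a time after which $b_k\le\eps_M$ in \eqref{eq:iss}. Call the resulting state $\xi[a_1]$.

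Let $X(a_1,\dots,a_M)$ be the plant state reached from $\xi[a_1]$ under the setpoints $a_1,\dots,a_M$. Let $U(a)$ be the input applied next if the next setpoint is $a_{M+1}$. Then \eqref{eq:iss} gives \eqref{eq:W2}. Moreover, $f(X(a^-),U(a))$ and $X(a^+)$ are both obtained by applying the word $a^+$ to states in $\Omega$, so \eqref{eq:W1} holds. This contradicts Proposition \ref{prop:core}.

Hence $\omega(M)>\eps_M>0$ for all $M$. If $T=T(\eps)$ is finite, then $\eps>\eps_T$. For a H\"older gain, \eqref{eq:epsM} gives $L\le T+\log^*T+O(1)$. This implies \eqref{eq:lower} if $T\le L$, and \eqref{eq:lower} is trivial otherwise. \QEDA

\subsection{Proof of Theorem \ref{thm:exact} and Corollary \ref{cor:poly}}
Assume (a). In the coordinates \eqref{eq:brunovsky}, the equilibrium for the setpoint $r$ has $y_1=\dots=y_n=v$. Call this value $v_e(r)$, and apply $v=v_e(r)$. A small cube in $y$ is forward invariant if $\rho$ is small enough. For $k\ge n$,
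\[
y(k)=\big(v_e(r(k-n)),\dots,v_e(r(k-1))\big).
\]
This proves (b). Clearly (b) implies (c), and (c) implies (a) by Theorem \ref{thm:rate}(b).

For the corollary, fix a setpoint signal. Then $x(M_0)$ is a polynomial in $\xi(0)$, and by \eqref{eq:iss} it is bounded on $\R^{n+l}$. It is therefore constant, so $\omega(M_0)=0$ and (c) holds. \QEDA

\subsection{Proof of Theorem \ref{thm:rate}(a)}
The tracker is a deadbeat feedback preceded by a setpoint filter. The feedback is a standard application of the implicit function theorem.

\begin{lemma}\label{lem:deadbeat}
There are $\rho\in(0,1]$, a norm on $\R^n$, a closed ball $\mathcal B\supset x_e(I)$ in that norm, and a $C^1$ feedback $\kappa$ with the following properties. For $s\in I$, we have $\kappa(x_e(s),s)=u_e(s)$. The map $g_s(x):=f(x,\kappa(x,s))$ sends $\mathcal B$ into itself, is $\frac12$-Lipschitz there, and satisfies $g_s^\nu\equiv x_e(s)$.
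\end{lemma}

\emph{Proof.} Let $B_i$ be the columns of $B$. The vectors $A^{-t-1}B_i$ with $0\le t<\nu$ span $\R^n$. Scan them by increasing $t$ and then $i$, keeping each one that is independent of its predecessors. Let $\mathcal S$ be the set of the $n$ pairs $(t,i)$ that are kept. Multiplying a linear dependence by $A^{-1}$ shows that $(t+1,i)\in\mathcal S$ implies $(t,i)\in\mathcal S$.

Consider inputs $u_e(s)+v(t)$, $0\le t<\nu$, with $v$ supported on $\mathcal S$. At the origin, the derivative of the final state in $v$ has the columns $A^\nu A^{-t-1}B_i$, $(t,i)\in\mathcal S$, so it is invertible. Hence a unique small $v$, which is $C^1$ in $(x,s)$, steers $x$ to $x_e(s)$. Set $\kappa(x,s):=u_e(s)+v(0)$.

The shifted sequence $(v(1),\dots,v(\nu-1),0)$ is supported on $\mathcal S$ and steers $g_s(x)$ to $x_e(s)$. By uniqueness, the closed loop follows the planned inputs, so $g_s^\nu\equiv x_e(s)$ locally. Thus $Dg_0(0)$ is nilpotent, and its induced norm is at most $\frac14$ for a suitable norm on $\R^n$. Choose $\mathcal B$ small and centered at the origin. Then choose $\rho$ so small that each $g_s$ is $\frac12$-Lipschitz on $\mathcal B$ and $x_e(I)\subset\frac13\mathcal B$. Invariance follows. \QEDA

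\vspace{0.1cm}
We apply $u(k)=\kappa(x(k),s(k))$, where $s$ is the filtered setpoint, and allow all initial states with $x(0)\in\mathcal B$. Comparison with a constant setpoint $a\in I$ gives, for $k\ge\nu$,
\begin{equation}\label{eq:hold}
|x(k)-x_e(a)|\le C\max_{k-\nu\le j<k}|s(j)-a|.
\end{equation}
If $\nu=1$, take $s=r$. Assume from now on that $q\ge1$. The controller stores all past setpoints, and its initial state supplies arbitrary values $r(j)\in I$ for $j<0$.

\emph{Step 1: Labels.} Define the running maximum
\[
y(k):=\max_{0\le j<2\nu}r(k-j).
\]
Enumerate the dyadic rationals in $(-1,1)$ by increasing denominator. If $y(k)\ne y(k-1)$, let $\lambda(k)\ge1$ be the index of the first one lying strictly between these two values. Otherwise put $\lambda(k):=1$. A step of size at least $\eps$, where $\eps<1$, has $\lambda(k)\le4/\eps$. On an interval where $y$ is monotone, the nonzero steps have distinct labels.

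\emph{Step 2: Color reduction.} We use the reduction of \cite{cv} with a prefix-free binary code in which the word for an integer $a\ge1$ has length at most $2\log a+1$ \cite{elias}. Put $\chi(a,a):=1$. For $a\ne b$, let $i\ge1$ be the first position at which their words differ, and let $\chi(a,b)$ be $2i$ plus the $i$th bit of the word for $a$. Then
\begin{gather}
\chi(a,b)\le4\log a+3,\label{eq:chi1}\\
a\ne b\ \Longrightarrow\ \chi(a,b)\ne\chi(b,b')\quad\text{for all }b'.\label{eq:chi2}
\end{gather}
For $1\le i\le q$, define $\lambda_i^0:=\lambda$ and
\[
\lambda_i^{t+1}(k):=\chi\big(\lambda_i^t(k),\lambda_i^t(k-i)\big).
\]
By \eqref{eq:chi1}, one round turns the bound $8\tow(j+1)$ into $8\tow(j)$ for $j\ge2$, and preserves the bound $32=8\tow(2)$. Hence $\lambda_i^t(k)\le32$ for all $t\ge\log^*\lambda(k)$.

Let $t(k)$ be the least perfect square that is at least $\log^*\lambda(k)$. Define the \emph{score}
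\[
\sigma(k):=\big(t(k),\lambda_1^{t(k)}(k),\dots,\lambda_q^{t(k)}(k)\big)
\]
if $y(k)\ne y(k-1)$, and $\sigma(k):=\infty$ otherwise. Scores are ordered lexicographically. By \eqref{eq:chi2}, two nonzero steps with distinct labels, at most $q$ times apart, have distinct scores.

\emph{Step 3: The filter.} Call $j$ a \emph{marker} if $\sigma(j)<\sigma(j')$ whenever $0<|j'-j|\le q$. Distinct markers are more than $q$ apart. Put $\hat s(k):=y(j)$ if there is a marker $j\in[k-q,k]$, and $\hat s(k):=y(k)$ otherwise. The filtered setpoint is
\[
s(k):=\hat s(k-q).
\]
This rule is causal and time-invariant, and $s(k)$ is one of the values $r(k-4\nu),\dots,r(k)$. Therefore \eqref{eq:hold}, with $a=r(k)$, gives \eqref{eq:full} for $k\ge\nu$. For $k<\nu$, \eqref{eq:full} follows from Lipschitz continuity. The tracker is thus FxT-ISS with linear gain and $M_0=5\nu$.

\emph{Step 4: The filter forgets.} Fix $\eps\in(0,1)$, and let $t_\eps$ be the least perfect square that is at least $\log^*(4/\eps)$. Call a time $k$ \emph{coarse} if $\sigma(k)$ is finite and $t(k)\le t_\eps$. Every step of size at least $\eps$ is coarse. Coarse times have smaller scores than all other times, and these scores take at most $Q:=32^q(\sqrt{t_\eps}+1)$ values.

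Whether $j$ is a coarse marker depends only on the values of $y$ on $[j-q-qt_\eps-1,\,j+q]$. If $j$ is a marker that is not coarse, then no time within distance $q$ of $j$ is coarse. In that case $|y(j)-y(k)|\le q\eps$ for $j\le k\le j+q$.

Take two solutions whose setpoints agree at all nonnegative times, and let $k\ge k_0:=qt_\eps+4\nu$. They have the same values of $y$ and the same coarse markers on $[k-q,k]$. If there is such a marker, then $\hat s(k)=\hat s'(k)$. Otherwise both values are within $q\eps$ of $y(k)$. Thus
\begin{equation}\label{eq:close}
|\hat s(k)-\hat s'(k)|\le2q\eps\qquad(k\ge k_0).
\end{equation}

\emph{Step 5: The filter pauses.} We claim that every interval of length $W:=8\nu(Q+3)$ contains $\nu$ consecutive times on which $\hat s$ varies by at most $2\nu\eps$. Since $\hat s(k)\in\{y(k-q),\dots,y(k)\}$, this is true if $y$ varies by at most $2\nu\eps$ on some $2\nu$ consecutive times of the interval. Suppose that it does not.

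If $y$ increases at time $j$, then $y(j)=r(j)$, so $y\ge y(j)$ on $[j,j+2\nu-1]$. If its next change were a decrease, $y$ would therefore be constant on at least $2\nu$ consecutive times. It follows that, on our interval, $y$ is first nonincreasing and then nondecreasing. In particular, it is monotone on a subinterval of length at least $W/2$.

One of the $2\nu$ central steps of this subinterval has size at least $\eps$, so it is coarse. Starting there, move to a time with a smaller score within distance $q$, for as long as this is possible. All visited times are coarse, so the process stops at some $j$ after fewer than $Q$ moves. By the choice of $W$, $y$ is monotone on $[j-q-1,j+q]$. By Steps 1 and 2, no other time within distance $q$ has the same score as $j$. Hence $j$ is a marker, and $\hat s$ is constant on $[j,j+q]$. This proves the claim.

\emph{Step 6: The plant forgets.} Apply Step 5 to $[k_0,k_0+W]$. By \eqref{eq:hold} and \eqref{eq:close}, at some time no later than $k_0+W+\nu$ both plant states are within $C\eps$ of one equilibrium. From then on, in the norm of Lemma \ref{lem:deadbeat},
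\[
\|x(k+1)-x'(k+1)\|\le\tfrac12\|x(k)-x'(k)\|+C\eps.
\]
Therefore $\omega(k_0+W+\nu)\le C\eps$. We have $t_\eps=L+O(\sqrt L)$ and $W=O(\sqrt L)$. Replacing $\eps$ by $\eps/C$ changes $L$ by $O(1)$, and \eqref{eq:upper} follows.

For the finite-memory version, use $t+1$ rounds at every time. Take $(\lambda_1^{t+1}(k),\dots,\lambda_q^{t+1}(k))$ as the score of a nonzero step, and order scores first by their largest entry and then lexicographically. Now $s(k)$ depends on a fixed finite window of setpoints, so $s=s'$ after a bounded time. By \eqref{eq:chi1}, the number of scores not exceeding that of a step of size at least $\eps$ is
\[
O\big((\log^{(t+1)}(1/\eps))^q\big)=O\big(\log^{(t)}(1/\eps)\big).
\]
Steps 3, 5 and 6 apply with this bound in place of $Q$. \QEDA

\subsection{Proof of Proposition \ref{prop:generic}}
Let $D=2n+1$, and let $\mathcal V$ be the space of polynomial maps of degree at most $d$. In a $D$-biclique, the $D^2$ points $(x^i,u^{ij})$ are distinct. The configurations $(x^i,y^j,u^{ij})$ with this property form an open set of dimension $2nD+mD^2$. Since $d\ge D^2$, polynomial interpolation shows that the $nD^2$ equations $f(x^i,u^{ij})=y^j$ are independent affine conditions on $f$. The pairs consisting of a map and a configuration that satisfy them thus form a manifold of dimension
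\[
\dim\mathcal V+2nD-(n-m)D^2<\dim\mathcal V.
\]
Its projection to $\mathcal V$ has measure zero. \QEDA

\subsection{Proof of Theorem \ref{thm:ring}}
Suppose that such a protocol exists. Then $p_i(M)=\Gamma(p_{i-M}(0),\dots,p_{i+M}(0))$, where $\Gamma$ is continuous near the origin and independent of $i$ and $N$. For a small interval $I$ and $a\in I^{2M+2}$, evaluate $\Gamma$ at the equilibria with setpoints $a_1,\dots,a_{2M+1}$. Call the result $(X(a^-),U(a))$.

A ring with $N=2M+2$ agents, started at the equilibria given by $a$, shows that \eqref{eq:W1} holds with $\eps=0$. The left side of \eqref{eq:W2} is continuous on a compact cube and vanishes on constant words. It is therefore bounded by $\gamma(\diam a)$ for some $\gamma\in\mathcal K_\infty$. We have obtained a window law with parameters $(2M+1,0,\gamma)$. By Proposition \ref{prop:core}, the plant is linearizable.

Conversely, use the coordinates \eqref{eq:brunovsky} for each agent, with $y_{i,n+1}:=v_i$. The formation is then given by $y_{i+1,j}=y_{i,j+1}$ for $1\le j\le n$. The protocol
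\[
y_{i,1}^+=y_{i,1},\qquad y_{i,j+1}^+=y_{i+1,j}\quad(1\le j\le n)
\]
preserves small cubes and fixes every point of the formation in them. After $n$ steps, $y_{i,j}=y_{i+j-1,1}$ for all $j\le n+1$, so the configuration lies in $\mathcal A_N$. \QEDA

\section{CONCLUSIONS}
\label{sec:concl}
For analytic plants with controllable linearization, local FxT-ISS setpoint tracking is always possible. Removing the initial condition from the trajectory itself is much more restrictive. With one input and a time-invariant ISS tracker, it is possible exactly for feedback linearizable plants. For the remaining single-input plants, and for biclique-free plants, the optimal forgetting time under a H\"older gain is $\Theta(\log^*(1/\eps))$. Three questions are left open: a necessary and sufficient condition for several inputs, the leading constant when $\nu>2$, and whether a continuous controller can attain the $\log^*$ rate.

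\end{document}
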